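# A sharp bound on the time orders needed in Markov renewal decision problems with instantaneous actions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In a finite Markov renewal decision problem, let each instantaneous action be given a small duration ε and an income analytic in ε. Weeda's method selects policies in successive stages, one for each coefficient of $s^l\varepsilon^m$ in the expected income at discount rate $s$. Thus every power of $s$ carries infinitely many stages. We determine which stages are needed, under the usual moment conditions.

Suppose that the incomes of the instantaneous actions lie in a $D$-dimensional space $W$ containing the constants, and that their transition vectors span at most $r\ge1$ dimensions. Consider the problems in which no ergodic set uses only instantaneous actions. The exponents $m$ that remove a policy in some such problem form a set of exactly $(r+1)D+1$ integers, which depends only on $r$ and $W$. For polynomial incomes of degree at most $d$ this set is $\{0,1,\dots,(r+1)(d+1)\}$. Its largest element μ remains a valid cut-off without the condition on ergodic sets. If exponential moments exist, the policies surviving all stages are exactly the discount optimal ones for small $\varepsilon>0$ and $0<s\le c\varepsilon^{\mu}$, with $c$ depending on the problem. The exponent μ cannot be lowered.

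KEY WORDS & PHRASES: *Markov renewal programming, instantaneous actions, sensitive optimality, finite termination, ordered fields of Laurent series.*

## 1. INTRODUCTION

The study of small discount rates goes back to BLACKWELL [3], MILLER and VEINOTT [10] and VEINOTT [12]. DENARDO [5] treated finite Markov renewal programs, and DEKKER and HORDIJK [4] denumerable ones.

WEEDA [13] added a second small parameter by giving each instantaneous action a duration ε. Assuming that every ergodic set contains a non-instantaneous action, he expanded the discounted income of a policy $f$ in terms $s^l\varepsilon^mV_f(l,m)$. He then maximized the coefficients in lexicographic order, with one Markov renewal program for each stage $(l,m)$ [13, theorems 3.1, 4.2 and 4.5]. Each discount order $l$ has infinitely many stages. His finite scheme cuts them off at a chosen time order, but [13] does not say which choice is safe.

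Finite termination results are known for problems with one parameter. JEROSLOW [9] solved linear programs over an ordered field of rational functions. This method was applied to the discount factor by HORDIJK, DEKKER and KALLENBERG [7], and to singularly perturbed decision processes by ALTMAN, AVRACHENKOV and FILAR [2]. HUANG and VEINOTT [8] obtained finite termination for rewards rational in the interest rate. GRAND-CLÉMENT and PETRIK [6] and ALLAMIGEON, GAUBERT, GRAND-CLÉMENT and KATZ [1] bounded the Blackwell threshold through the degrees and heights of comparison polynomials. These arguments rest on rational functions whose degrees grow with the number of states. In Weeda's problem the data contain $e^{-s\varepsilon}$, arbitrary holding time transforms and arbitrary analytic incomes. We know of no earlier bound on the time orders it requires.

This paper attaches a set Λ of stages to two data: a space $W$ containing the constants and the incomes of the instantaneous actions, and a bound $r$ on the rank of their transition vectors. Exactly $(r+1)\dim W+1$ time orders occur in Λ. Let μ be the largest. With the moment conditions of assumption 2.2, the results are as follows.

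* Under Weeda's condition on ergodic sets, a stage removes a policy in some problem with data $(r,W)$ **if and only if** it belongs to Λ (theorems 4.2 and 5.2).
* Under the same condition, at most $(n+2)((r+1)\dim W+1)$ stages yield the policies that are $n$-discount optimal for all small $\varepsilon>0$. This holds for any number of states and any holding time distributions.
* The cut-off μ is safe even without the condition on ergodic sets, and every smaller cut-off can select a wrong policy (corollary 4.3 and theorem 5.2). Without that condition we bound the set of necessary stages but do not determine it exactly.
* Under exponential moments, the policies surviving all stages are discount optimal for small ε and $s\le c\varepsilon^\mu$. This exponent is best possible (theorems 4.5 and 5.2).

A three-state example shows the danger of cutting too early. In state 0, policy $c\in\{1,2\}$ waits $c$ time units, pays a deposit $c$ and moves to state $c$. There an action of duration ε refunds the deposit and returns the system to state 0. With $z=e^{-s\varepsilon}$, the discounted income from state 0 is $v_c=-c(1-z)/(e^{cs}-z)$. Hence

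$$
v_1-v_2=\frac{(1-z)\,[\,1-z-(e^s-1)^2\,]}{(e^s-z)(e^{2s}-z)}
=\frac{\varepsilon^2}{(1+\varepsilon)(2+\varepsilon)}+s\Big(-\frac{\varepsilon}{2}+O(\varepsilon^2)\Big)+O(s^2). \tag{1.1}
$$

For every $\varepsilon>0$, policy 1 is better at small discount rates. A scheme that keeps only the time orders 0 and 1 first sees the term $-s\varepsilon/2$, and selects policy 2.

## 2. MODEL FORMULATION AND PRELIMINARIES

Let $J$ be a finite set of states and $K(i)$ the finite nonempty set of actions in state $i$. A *policy* is an element of $F=\prod_iK(i)$. Action $k\in K(i)$ has a probability vector $P_i^k=(P^k_{ij})_{j\in J}$, called its *transition vector*.

**2.1. DEFINITION.** Each action is of one of two kinds.

A *usual action* has a semi-Markov kernel $Q^k_{ij}(t)$ with $Q_{ij}^k(\infty)=P_{ij}^k$ and positive mean holding time. Its expected income is a finite signed measure $G_i^k(dt)$ on $[0,\infty)$. Neither depends on ε. Its transforms are

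$$q_{ij}^k(s,\varepsilon)=\int e^{-st}Q_{ij}^k(dt),\qquad g_i^k(s,\varepsilon)=\int e^{-st}G_i^k(dt).$$

An *ε-time action* lasts a time $\varepsilon>0$ and then pays $G_i^k(\varepsilon)$, where $G_i^k$ is analytic at 0. Its transforms are

$$q_{ij}^k(s,\varepsilon)=e^{-s\varepsilon}P_{ij}^k,\qquad g_i^k(s,\varepsilon)=e^{-s\varepsilon}G_i^k(\varepsilon).$$

The discounted income vector of a policy $f$ is

$$v_f(s,\varepsilon)=[I-q_f(s,\varepsilon)]^{-1}g_f(s,\varepsilon).$$

The policy is *optimal at* $(s,\varepsilon)$ if $v_f(s,\varepsilon)\ge v_{f'}(s,\varepsilon)$ for all $f'\in F$. It is *$n$-discount optimal at* ε if, componentwise,

$$\liminf_{s\downarrow0}s^{-n}[v_f(s,\varepsilon)-v_{f'}(s,\varepsilon)]\ge0\qquad\text{for all }f'\in F.$$

**2.2. ASSUMPTION.** An order $n\in\{-1,0,1,\dots\}\cup\{\infty\}$ is fixed. For every usual action, the holding time has a finite moment of order $n+2$ and the income measure has a finite absolute moment of order $n+1$. For $n=\infty$ all these moments are finite.

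**2.3. DEFINITION.** An *ergodic set* of $f$ is a closed irreducible set of its transition matrix $P_f$. It is *singular* if $f$ uses only ε-time actions on it. A problem is *regular* if no policy has a singular ergodic set. Two policies are *adjacent* if they differ in exactly one state.

Let $r\ge1$, and let $W$ be a real vector space of functions analytic at 0, with $1\in W$ and basis $G_1,\dots,G_D$. A problem belongs to the class $\mathcal C(r,W)$ if

(a) the income of every ε-time action lies in $W$;

(b) for any two adjacent policies, the transition vectors of the ε-time actions they use span a space of dimension at most $r$.

Every problem belongs to some $\mathcal C(r,W)$. Condition (b) holds if the ε-time actions lead into at most $r$ states. It also holds if fewer than $r$ states have such actions. For instance, $r=1$ when all instantaneous actions are replacements by a new machine. Regularity is the condition imposed in [13, theorem 2.6].

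**Series.** We work in an ordered field of series, in the manner of [9], [7] and [4]. Put

$$\mathcal O=\mathbb R[[s]],\qquad \mathcal R=\mathbb R[[s,\varepsilon]],\qquad \mathbb F=\mathbb R((\varepsilon))((s)).$$

For $0\ne x\in\mathbb F$, let $\operatorname{ind}x=(l,m)$ be the lexicographically first pair for which $s^l\varepsilon^m$ has a nonzero coefficient. We call $l$ the *discount order* and $m$ the *time order* of $x$. Declaring $x>0$ when that coefficient is positive makes $\mathbb F$ an ordered field.

Indices add under multiplication. The index of a sum of positive elements is the least of their indices. In particular, $0<x\le x'$ implies $\operatorname{ind}x\ge\operatorname{ind}x'$. A *positive unit* is an element of $\mathcal R$ with positive constant term.

Write

$$z=e^{-s\varepsilon},\qquad \eta=(1-z)/s .$$

Then $z=1-s\eta$, and η is ε times a positive unit. Consequently $\mathcal R=\mathbb R[[s,\eta]]$.

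**2.4. DEFINITION.** Let $\Pi_r$ be the set of polynomials in η of degree at most $r$ with coefficients in $\mathcal O$. Put

$$\Pi'_1=\Pi_1,\qquad \Pi_r'=\Pi_{r-1}+\mathcal O\,s\eta^r\quad(r\ge2),$$

and define

$$L=\Pi_r+z\sum_{h=1}^DG_h\,\Pi_r',\qquad \Lambda=\{\operatorname{ind}(s^{-1}\lambda):0\ne\lambda\in L\}. \tag{2.1}$$

Let $M$ be the set of time orders occurring in Λ, and $\mu=\sup M$. For a regular problem put $\Lambda^*=\Lambda$. Otherwise put $\Lambda^*=\Lambda\cup(\Lambda-(0,1))$.

The sets $L$, Λ and $M$ depend only on $r$ and $W$. Since $L$ is an $\mathcal O$-module, $(l,m)\in\Lambda$ implies $(l+1,m)\in\Lambda$.

**2.5. LEMMA.** *Let $\rho=(r+1)D+1$.*

(i) *$M$ has exactly ρ elements.*

(ii) *If $W$ is closed under differentiation, then $M=\{0,1,\dots,(r+1)D\}$. In particular, $\mu=(r+1)(d+1)$ for the polynomials of degree at most $d$.*

(iii) *In general $\mu\le(r+1)D+\omega$, where ω is the time order of the Wronskian, with respect to ε, of the functions*

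$$1,\qquad z^kG_h\quad(1\le k\le r+1,\ 1\le h\le D). \tag{2.2}$$

PROOF. (i) Over $\mathbb R((s))$, the module $L$ and the ρ functions (2.2) span the same space. We first show that these functions are independent.

Their Taylor coefficients in ε are polynomials in $s$. A nontrivial relation over $\mathbb R((s))$ would therefore give one with polynomial coefficients,

$$c_0(s)+\sum_{k=1}^{r+1}e^{-ks\varepsilon}\sum_hc_{kh}(s)G_h(\varepsilon)=0 .$$

This is an identity of analytic functions. For fixed small $\varepsilon>0$, the exponentials $e^{-ks\varepsilon}$, $k\ge0$, are independent over $\mathbb R[s]$. Hence $c_0$ and all the inner sums vanish, and so all $c_{kh}$ vanish. This proves independence.

Multiplication by a nonzero element of $\mathbb R((s))$ preserves the time order. Elements with distinct time orders are therefore independent over this field, and $|M|\le\rho$.

For the reverse inequality we use the division procedure familiar from standard bases. For each $m\in M$, choose $\lambda_m\in L$ of time order $m$ and least discount order. The leading term of any nonzero $\lambda\in L$ can be cancelled by subtracting some $cs^j\lambda_m$ with $c\in\mathbb R$ and $j\ge0$. Repeat this with the remainder. The index increases at every step, so at most $|M|$ steps occur at any one discount order. The process therefore terminates or converges in powers of $s$, and gives $\lambda\in\sum_m\mathcal O\lambda_m$. Hence $|M|\ge\rho$.

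(ii) Let $\partial=\partial/\partial\varepsilon$, and let χ be the characteristic polynomial of ∂ on $W$. The operator $\partial\prod_{k=1}^{r+1}\chi(\partial+ks)$ annihilates (2.2), and hence $L$. If $p(\varepsilon)$ is the coefficient of the lowest power of $s$ in a nonzero $\lambda\in L$, it follows that

$$\partial\,\chi(\partial)^{r+1}p=0 .$$

This is a monic differential equation of order ρ, so $p$ vanishes at 0 to an order less than ρ. Now apply (i).

(iii) The $\lambda_m$ and the functions (2.2) are bases of the same space over $\mathbb R((s))$. Their Wronskians thus have the same time order. The Wronskian of power series in ε with the distinct orders $m\in M$ has order $\sum_{m\in M}m-\binom\rho2$, its leading coefficient being a nonzero multiple of a Vandermonde determinant. Applying this to the lowest $s$-coefficients of the $\lambda_m$ gives

$$\omega=\sum_{m\in M}m-\binom\rho2\ \ge\ \mu+\binom{\rho-1}2-\binom\rho2=\mu-(\rho-1).\qquad\square$$

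Part (ii) is a limiting form of the classical bound on the multiplicity of a zero of an exponential polynomial (cf. PÓLYA and SZEGŐ [11]).

## 3. THE LAURENT EXPANSION OF $v(s,\varepsilon)$ AND THE LEADING TERM OF A DIFFERENCE

From now on $q$, $g$ and $v$ without arguments denote series. For an ε-time action, $q^k_{ij}$ and $g_i^k$ are the full Taylor series. For a usual action they are the Taylor polynomials in $s$ of degrees $n+2$ and $n+1$, or the full formal series if $n=\infty$.

Each $q_{ij}^k$ is zero if $P_{ij}^k=0$, and is a positive unit otherwise. Moreover,

$$1-\sum_jq_{ij}^k=\begin{cases}s\cdot(\text{a positive unit})&\text{for a usual action,}\\ s\eta&\text{for an ε-time action.}\end{cases} \tag{3.1}$$

Put $B_f=I-q_f$.

**3.1. LEMMA.** *Let $f\in F$.*

(i) *The principal minor of $B_f$ on a set $S\subseteq J$ equals $s^e\eta^{e'}U$. Here $U$ is a positive unit, $e$ is the number of ergodic sets of $f$ contained in $S$, and $e'$ is the number of these that are singular.*

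(ii) *The entries of $B_f^{-1}$ lie in $(s\eta)^{-1}\mathcal R$. They lie in $s^{-1}\mathcal R$ if $f$ has no singular ergodic set.*

(iii) *$B_f^{-1}\ge I$ entrywise in $\mathbb F$.*

PROOF. (i) The submatrix on $S$ is block triangular, with one block $B_E$ for each ergodic set $E\subseteq S$ and one block for the remainder $S'$. The restriction of $P_f$ to $S'$ has spectral radius less than 1. The determinant of the last block is therefore a positive unit.

For an ergodic set we have

$$\det(B_E)\mathbf 1=\operatorname{adj}(B_E)\,B_E\mathbf 1 .$$

By the Perron–Frobenius theorem, all entries of $\operatorname{adj}(B_E)$ have positive constant terms. The entries of $B_E\mathbf 1$ are given by (3.1). Hence $\det B_E$ is a positive unit times $s\eta$ if $E$ is singular, and a positive unit times $s$ otherwise.

(ii) Let $S'$ be the set of transient states. The nonzero blocks of $B_f^{-1}$ have the forms $B_E^{-1}$, $B_{S'}^{-1}$ and $B_{S'}^{-1}q_{S'E}B_E^{-1}$. Apply (i).

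(iii) Suppose $B_fx\ge0$, and let $x_j$ be the least component of $x$. Then

$$0\le(B_fx)_j\le\Big(1-\sum_{j'}(q_f)_{jj'}\Big)x_j,$$

so $x_j\ge0$ by (3.1). Thus $B_f^{-1}\ge0$, and $B_f^{-1}=I+q_fB_f^{-1}\ge I$. □

We can now define real vectors $V_f(l,m)$ by

$$v_f=B_f^{-1}g_f=\sum_{l\ge-1}\ \sum_{m\ge-1}s^l\varepsilon^m\,V_f(l,m).$$

By Cramer's rule and lemma 3.1(i), each of them is obtained from the moments and the Taylor coefficients of the incomes in finitely many arithmetic operations. The next theorem extends the expansion of [13, theorem 3.1] to problems that are not regular.

**3.2. THEOREM.** *Let $n<\infty$. For all sufficiently small $\varepsilon>0$,*

$$v_f(s,\varepsilon)=\sum_{l=-1}^ns^l\sum_{m=-1}^\infty\varepsilon^mV_f(l,m)+o(s^n)\qquad(s\downarrow0),$$

*and the inner series converge. In a regular problem $V_f(l,-1)=0$.*

PROOF. The series $q_f$ and $g_f$ converge near the origin. By Cramer's rule and lemma 3.1, so does the power series $s\varepsilon v_f$. Denote the functions obtained from $q_f,g_f,v_f$ by $\hat q,\hat g,\hat v$. For fixed small $\varepsilon>0$,

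$$[I-q_f(s,\varepsilon)]\,[v_f(s,\varepsilon)-\hat v]=g_f(s,\varepsilon)-\hat g+[q_f(s,\varepsilon)-\hat q]\,\hat v .$$

By assumption 2.2 the right side is $o(s^{n+1})+o(s^{n+2})O(1/s)$. Each row sum of $q_f(s,\varepsilon)$ is at most $1-cs$ for small $s$, where $c=c(\varepsilon)>0$. So $[I-q_f(s,\varepsilon)]^{-1}=O(1/s)$, and the expansion follows. The last assertion is lemma 3.1(ii). □

The same identity, applied to formal series, shows that $V_f(l,m)$ with $l\le n$ does not change if further moments are included.

Define the test quantities

$$\delta_f(i,k)=g_i^k+\sum_jq_{ij}^k(v_f)_j-(v_f)_i .$$

They vanish for $k=f(i)$. For any two policies,

$$v_{f'}-v_f=B_{f'}^{-1}\big(\delta_f(i,f'(i))\big)_{i\in J}. \tag{3.2}$$

The next lemma is ordinary policy improvement, carried out in $\mathbb F$. For the use of adjacent policies in bounding degrees, compare [1].

**3.3. LEMMA.**

(i) *Let $f,f'$ differ only in state $i$. Then $x=(v_{f'}-v_f)_i$ has the sign of $\delta_f(i,f'(i))$. If $x>0$, then $0\le(v_{f'}-v_f)_j\le x$ for all $j$.*

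(ii) *There is a vector $v^*$ with $v^*\ge v_f$ for all $f$. From any policy, finitely many single switches with $x>0$ lead to a policy with value $v^*$. A policy has value $v^*$ if and only if it admits no such switch.*

PROOF. Put $u=v_{f'}-v_f$. The assertion on the sign, and $u\ge0$ when $x>0$, follow from (3.2) and lemma 3.1(iii). If a positive maximum of $u$ is attained at $j$, then $(B_{f'}u)_j>0$ by (3.1). This forces $j=i$, which proves (i).

Improving switches cannot repeat a policy. They therefore end at a policy all of whose test quantities are nonpositive. By (3.2) its value dominates all others. This proves (ii). □

The following theorem is the main step.

**3.4. THEOREM.** *In a problem of class $\mathcal C(r,W)$, let $f,f'$ differ only in state $i$. Put $k=f'(i)$, $x=(v_{f'}-v_f)_i$ and $\delta=\delta_f(i,k)$. There are a positive unit $U$ and $\theta\in\{0,1\}$, with $\theta=0$ if the problem is regular, such that*

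$$s\,\eta^\theta\,U\,x\in L. \tag{3.3}$$

*If $x\ne0$, then $\operatorname{ind}x$ and $\operatorname{ind}\delta$ belong to $\Lambda^*$.*

PROOF. *Step 1: the denominator.* Suppose first that $i$ is recurrent under both policies. The union of its two ergodic sets is closed under both, and we delete all other states. This changes neither $x$ nor δ. Every remaining state leads to $i$ under both policies, so each policy now has exactly one ergodic set. In all other cases we delete nothing.

Let $\Delta_f$ and $\Delta_{f'}$ be the determinants of $B_f$ and $B_{f'}$. Let $\Delta^i$ be their common principal minor omitting $i$. By (3.2), $x=\delta\,\Delta^i/\Delta_{f'}$. By lemma 3.1(i), $\Delta_{f'}/\Delta^i$ is a positive unit times $s^\alpha\eta^{\alpha'}$. Here $\alpha=1$ if $i$ is recurrent under $f'$, and $\alpha'=1$ if its ergodic set is moreover singular. Otherwise the respective exponent is 0. Hence

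$$x=\frac{\Delta_f\,\delta}{s^e\eta^{e'}U},\qquad \operatorname{ind}\delta=\operatorname{ind}x+(\alpha,\alpha')\quad(x\neq0), \tag{3.4}$$

with a positive unit $U$. The number $e\ge1$ counts the ergodic sets of $f$, together with the ergodic set of $f'$ containing $i$ if there is one. The number $e'\ge\alpha'$ counts the singular ones among them.

If $i$ is recurrent under both policies, then $e=2$. In every other case the $e$ sets are pairwise disjoint, since an ergodic set of $f$ that avoids $i$ is also an ergodic set of $f'$.

*Step 2: the numerator.* Split the incomes as

$$g=g^{(0)}+z\sum_{h=1}^DG_h\,g^{(h)} .$$

Here $g^{(0)}$ equals $g$ on usual actions and vanishes on ε-time actions. For $h\ge1$, $g^{(h)}$ is a real number on each ε-time action and vanishes on usual actions. Let $x_h$ and $\delta_h$ be formed from $g^{(h)}$ as $x$ and δ are formed from $g$. Then

$$x=x_0+z\sum_{h\ge1}G_hx_h,\qquad x_h=\frac{N_h}{s^e\eta^{e'}U},$$

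where

$$N_h=\Delta_f\delta_h=\det\begin{pmatrix}B_f&g_f^{(h)}\\ I_i-q_i^k&(g^{(h)})_i^k\end{pmatrix}. \tag{3.5}$$

In (3.5), $I_i$ is the $i$-th unit row.

The matrix in (3.5) has the form $X-zY$, where $X$ has entries in $\mathcal O$ and $Y$ is real. The nonzero rows of $Y$ are the transition vectors of the ε-time actions used by $f$ and $f'$, each followed by a zero. So $Y$ has rank at most $r$. Every minor of the matrix is therefore a polynomial in $z$ of degree at most $r$ over $\mathcal O$. Since $z=1-s\eta$, we conclude:

> (∗) Every minor of the matrix in (3.5) belongs to $\Pi_r$, and its coefficient of $\eta^r$ is divisible by $s^r$.

*Step 3: the top coefficient.* We claim that, for $r\ge2$ and $h\ge1$, the coefficient of $\eta^r$ in $N_h$ is divisible by $s^e$.

For $e\le r$ this follows from (∗). Let $e>r$. Then $e>2$, so the $e$ sets of step 1 are disjoint. Those on which an ε-time action is used supply nonzero rows of $Y$ with disjoint supports. There are thus at most $r$ of them, and at least $e-r$ of the sets use only usual actions.

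Each such set $E$ gives $|E|$ rows of (3.5). If $E$ is the ergodic set of $f'$ containing $i$, we take the last row in place of row $i$. These rows vanish outside the columns of $E$, and in particular in the last column, because $h\ge1$. Their determinant on the columns of $E$ lies in $s\mathcal O$.

Laplace expansion now writes $N_h$ as an element of $s^{e-r}\mathcal O$ times a complementary minor. Applying (∗) to that minor proves the claim.

*Step 4: cancellation.* Put $\theta=\min(e',1)$ and

$$p_h=s\eta^\theta Ux_h=\frac{N_h}{s^{e-1}\eta^{e'-\theta}} .$$

By lemma 3.1(ii), $s\eta x_h\in\mathcal R$. If $\theta=1$, this gives $p_h\in\mathcal R$. If $\theta=0$, both $\eta p_h$ and $s^{e-1}p_h$ lie in $\mathcal R=\mathbb R[[s,\eta]]$, and again $p_h\in\mathcal R$.

Thus $p_h$ arises from $N_h\in\Pi_r$ by exact division by a monomial in $s$ and η. So $p_h\in\Pi_r$.

For $h\ge1$ we even have $p_h\in\Pi_r'$. For $r=1$ there is nothing to prove. If $e'>\theta$, the degree of $p_h$ is less than $r$. In the remaining case, step 3 shows that its coefficient of $\eta^r$ is divisible by $s$. Therefore

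$$s\eta^\theta Ux=p_0+z\sum_{h\ge1}G_hp_h\in L .$$

For $x\neq0$ it follows that $\operatorname{ind}x\in\Lambda-(0,\theta)\subseteq\Lambda^*$. Finally, $\alpha'\le\theta$, and Λ is stable under adding $(1,0)$. So (3.4) gives $\operatorname{ind}\delta\in\Lambda^*$. □

## 4. THE COMPUTATION OF $n$-DISCOUNT, ∞-TIME OPTIMAL POLICIES

Throughout this section the problem belongs to $\mathcal C(r,W)$ and satisfies assumption 2.2. For integers $-1\le l\le n$ and $m\ge-1$, define recursively

$$F(l,m)=\{f\in F(l,m-1):V_f(l,m)\ge V_{f'}(l,m)\text{ for all }f'\in F(l,m-1)\}. \tag{4.1}$$

The recursion starts from $F(-1,-2)=F$. We put $F(l,\infty)=\bigcap_mF(l,m)$, and $F(l,-2)=F(l-1,\infty)$ for $l\ge0$. If $n=\infty$, we also put $F(\infty,\infty)=\bigcap_lF(l,\infty)$.

In a regular problem the stages with $m=-1$ do nothing, and these are the sets of [13]. Stage $(l,m)$ is called *effective* if $F(l,m)\ne F(l,m-1)$.

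**4.1. LEMMA.** *The set $F(l,m)$ consists of the policies $f$ for which $v_f$ and $v^*$ have the same coefficients at all indices up to and including $(l,m)$. If $n<\infty$, there is $\varepsilon_0>0$ such that, for every $\varepsilon\in(0,\varepsilon_0)$, the policies that are $n$-discount optimal at ε are exactly those of $F(n,\infty)$.*

PROOF. Suppose that $F(l,m-1)$ consists of the policies agreeing with $v^*$ before $(l,m)$. This set contains a policy with value $v^*$. Since $v^*\ge v_f$, the coefficient of $v^*$ at $(l,m)$ dominates $V_f(l,m)$ for every $f$ in the set. The first assertion follows by induction on $m$ and $l$.

For the second, consider a component of $v^*-v_f$. Its coefficients of $s^{-1},\dots,s^n$ are convergent Laurent series in ε. Either they all vanish, or the first one that does not vanish identically is positive for small $\varepsilon>0$. The second case occurs for some component exactly when $f\notin F(n,\infty)$. As there are finitely many policies and states, theorem 3.2 completes the proof. □

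**4.2. THEOREM.** *Every effective stage belongs to $\Lambda^*$. Hence the sets (4.1) are unchanged if all stages outside $\Lambda^*$ are omitted. For a regular problem and $n<\infty$, the set $F(n,\infty)$ is obtained in at most*

$$(n+2)\big((r+1)D+1\big)$$

*stages. For a problem that is not regular, twice this number suffices.*

PROOF. Let $f$ be removed at stage $(l,m)$. By lemma 4.1, $(l,m)$ is the least index of a nonzero component of $v^*-v_f$.

By lemma 3.3(ii) there are policies $f=f_0,f_1,\dots,f_p$, each obtained from its predecessor by one improving switch, with

$$v^*-v_f=\sum_{t=1}^p(v_{f_t}-v_{f_{t-1}}).$$

By lemma 3.3(i), the $t$-th summand is nonnegative, and its largest component $x_t$ is the one at the switched state. No leading terms cancel in the sum. Therefore $(l,m)=\min_t\operatorname{ind}x_t$, which lies in $\Lambda^*$ by theorem 3.4. The counts follow from lemma 2.5(i). □

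By the *scheme cut at $\bar m$* we mean the finite scheme described at the end of [13]. It performs, in lexicographic order, only the stages with $l\le n<\infty$ and $m\le\bar m$.

**4.3. COROLLARY.** *Whether or not the problem is regular, $F(l,\mu)=F(l,\infty)$ for every integer $l$ with $-1\le l\le n$. For $n<\infty$, the scheme cut at any $\bar m\ge\mu$ ends with $F(n,\infty)$. If the incomes of the ε-time actions are polynomials of degree at most $d$, one may take $\bar m=(r+1)(d+1)$.*

PROOF. No time order in $\Lambda^*$ exceeds μ. Apply theorem 4.2 and lemma 2.5(ii). □

A member of $F(n,\infty)$ can also be found by a single policy iteration with a finite test. Define the *test list* of $(i,k)$ under $f$ to be the coefficients of $\delta_f(i,k)$ at the indices $(l,m)\in\Lambda^*$ with $l\le n+1$, in lexicographic order. It is computed from the series of section 3, so no further moments are needed.

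**4.4. THEOREM.** *Let $n<\infty$, and start with any policy. As long as some pair $(i,k)$ has a test list whose first nonzero entry is positive, switch to action $k$ in state $i$. The procedure stops after finitely many switches at a member of $F(n,\infty)$.*

PROOF. By theorem 3.4, the first nonzero entry of a test list is the leading coefficient of $\delta_f(i,k)$. If the list vanishes, then $\delta_f(i,k)$ is zero or has discount order at least $n+2$. Every switch is thus improving, and the procedure stops.

At the final policy $f$, each positive test quantity has discount order at least $n+2$. Choose $f^*$ with value $v^*$, and let $\delta^+$ be the vector with components $\max\{\delta_f(i,f^*(i)),0\}$. By (3.2) and lemma 3.1(iii),

$$0\le v^*-v_f\le B_{f^*}^{-1}\delta^+ .$$

By lemma 3.1(ii), the nonzero components on the right have discount order at least $n+1$. Hence $f\in F(n,\infty)$ by lemma 4.1. □

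The proof is unchanged if the list includes all time orders from $-1$ up to some upper bound for μ. So the bounds of lemma 2.5 are all one needs to know about Λ.

The number μ also governs how small the discount rate must be relative to the action time.

**4.5. THEOREM.** *Suppose that the holding times and the total variations of the income measures of the usual actions have a finite exponential moment. Then there are $c,\varepsilon_0>0$, depending on the problem, such that for*

$$0<\varepsilon\le\varepsilon_0,\qquad 0<s\le c\,\varepsilon^{\mu} \tag{4.2}$$

*the policies optimal at $(s,\varepsilon)$ are exactly those of $F(\infty,\infty)$.*

PROOF. Take $n=\infty$. The series $q_f$, $g_f$ and $s\varepsilon v_f$ converge near the origin and represent the true functions.

Let $x\ne0$ be a difference as in theorem 3.4. By (3.3), $s\varepsilon^\theta x$ is a convergent power series whose time order $m$ is at most μ. Thus

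$$s\varepsilon^\theta x=s^\kappa\big(\gamma\varepsilon^m+O(\varepsilon^{m+1})+O(s)\big),\qquad\gamma\ne0,$$

uniformly near the origin. If $c$ and $\varepsilon_0$ are small enough, the number $x(s,\varepsilon)$ has the sign of γ throughout (4.2). This is the sign of $x$ in $\mathbb F$. One choice of constants serves for all of the finitely many adjacent pairs.

The improving switches at $(s,\varepsilon)$ are therefore the same as those in $\mathbb F$. Lemma 3.3 holds, with the same proof, for real data at fixed $s,\varepsilon>0$. Hence $f$ is optimal at $(s,\varepsilon)$ if and only if $v_f=v^*$, that is, $f\in F(\infty,\infty)$. □

## 5. THE NECESSITY OF THE STAGES IN Λ

We now show that every element of $L$ occurs, to any prescribed accuracy, in the comparison of two policies.

**5.1. LEMMA.** *Let $\lambda\in L$ and let $T\ge1$ be an integer. There is a regular problem in $\mathcal C(r,W)$ with the following properties. Its holding times and payment times are bounded. It has exactly two policies $f,f'$, which differ in one state $i$. The difference $x=(v_{f'}-v_f)_i$ satisfies*

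$$sx\equiv U\lambda\pmod{s^T\mathcal R}$$

*for a positive unit $U$. Every other component of $v_{f'}-v_f$ is $0$ or $zx$.*

PROOF. We use full series ($n=\infty$), and all congruences are modulo $s^T\mathcal R$. Put $\mathcal A=\mathcal O+z\sum_h\mathcal OG_h$.

For an integer $c\ge1$, a *$c$-action with target $o'$* in a state $o$ is the following usual action. Its holding time τ is uniform on $\{c,\dots,c+T-1\}$. At time τ it pays a real amount $b_\tau$ and moves to an auxiliary state reserved for this action and this value of τ. The only action in that state is an ε-time action which pays $H_\tau\in W$ and leads to $o'$.

When the $c$-action is used,

$$v_o=A+z\psi_c\,v_{o'},\qquad A=\frac1T\sum_\tau e^{-s\tau}(b_\tau+zH_\tau),\qquad \psi_c=\frac1T\sum_\tau e^{-s\tau}.$$

By Vandermonde's determinant, the $T$ series $e^{-s\tau}$ form a basis of $\mathcal O/s^T\mathcal O$. So $A$ can be made congruent to any element of $\mathcal A$.

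If the target is $o$ itself, then

$$s\,v_o=\frac{A/\psi_c}{\eta+t_c},\qquad t_c=\frac{1-\psi_c}{s\psi_c}=c+\frac{T-1}2+O(s). \tag{5.1}$$

The numerator can again be made congruent to any element of $\mathcal A$. Each $\eta+t_c$ is a positive unit, and $t_c-t_{c'}$ is invertible in $\mathcal O$ for $c\ne c'$.

*The case $r=1$.* The polynomials $\eta+t_1$ and $\eta+t_2$ form an $\mathcal O$-basis of $\Pi_1$. Hence

$$\lambda=A_2(\eta+t_1)-A_1(\eta+t_2)\qquad\text{with }A_1,A_2\in\mathcal A .$$

Give state $i$ a 1-action, used by $f$, and a 2-action, used by $f'$, both with target $i$. Choose their numerators in (5.1) congruent to $A_1$ and $A_2$. Then

$$sx\equiv\frac{\lambda}{(\eta+t_1)(\eta+t_2)} .$$

All ε-time actions lead to $i$, and the difference of the values at each auxiliary state is $zx$.

*The case $r\ge2$.* Put $\varphi=\prod_{c=1}^r(\eta+t_c)$. By Lagrange interpolation, the polynomials $\varphi/(\eta+t_c)$ form an $\mathcal O$-basis of $\Pi_{r-1}$. Also $\Pi_r=\Pi_{r-1}+\mathcal O\varphi$ and $\Pi_r'=\Pi_{r-1}+\mathcal Os\varphi$. Hence

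$$\frac\lambda\varphi=b+sz\Gamma+\sum_{c=1}^r\frac{A_c}{\eta+t_c},\qquad b\in\mathcal O,\quad\Gamma\in\sum_h\mathcal OG_h,\quad A_c\in\mathcal A .$$

Take the following states, each with one action.

* For $1\le c\le r$, the state $o_c$ has a $c$-action with target $o_c$, chosen so that $sv_{o_c}\equiv A_c/(\eta+t_c)$.
* The state $o_0$ has the holding time and the payments $b_\tau$ of a 1-action, but returns directly to itself. Since $(1-\psi_1)/s$ is invertible in $\mathcal O$, the payments can be chosen so that $sv_{o_0}\equiv b$.
* The states $u$ and $u'$ have 1-actions with target $o_1$, with $A\equiv z\Gamma$ and $A=0$ respectively. Thus $v_u-v_{u'}\equiv z\Gamma$.
* An absorbing state has a usual action of duration 1 and no income.

Finally, add a state $i$ with two usual actions of duration 1 and no income. The action used by $f'$ moves to each of $u,o_0,\dots,o_r$ with probability $1/(r+2)$. The action used by $f$ moves to $u'$ with probability $1/(r+2)$, and to the absorbing state otherwise. Then

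$$sx\equiv\frac{e^{-s}\,\lambda}{(r+2)\,\varphi}.$$

No state leads to $i$, so the other components of $v_{f'}-v_f$ vanish. All ε-time actions lead into $\{o_1,\dots,o_r\}$.

In both cases every ε-time action is followed by a usual action, so the problem is regular. □

**5.2. THEOREM.** *Let $r$ and $W$ be as in definition 2.3.*

(i) *A stage is effective in some regular problem of $\mathcal C(r,W)$ if and only if it belongs to Λ.*

*Moreover, $\mathcal C(r,W)$ contains a regular problem with two policies, and with bounded holding and payment times, that has both of the following properties.*

(ii) *For some finite $n$ and every $\bar m$ with $0\le\bar m<\mu$, the scheme cut at $\bar m$ ends with a policy that fails to be $n$-discount optimal at every sufficiently small $\varepsilon>0$.*

(iii) *There are $C,s_0,\varepsilon_0>0$ such that the only member of $F(\infty,\infty)$ is not optimal at any $(s,\varepsilon)$ with $0<\varepsilon\le\varepsilon_0$ and $C\varepsilon^\mu\le s\le s_0$.*

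PROOF. (i) Necessity is theorem 4.2. For sufficiency, let $(l,m)=\operatorname{ind}(s^{-1}\lambda)$ with $\lambda\in L$, and apply lemma 5.1 with $T=l+2$. Every nonzero component of $v_{f'}-v_f$ then has index $(l,m)$. So one of the two policies is removed at that stage.

(ii) Choose a positive element of $L$ with index $(\kappa,\mu)$ for some κ. Since $1\in L$, we may subtract a multiple of $s^{\kappa+1}$ to obtain a positive $\lambda\in L$ with the same index and a negative coefficient of $s^{\kappa+1}\varepsilon^0$. Apply lemma 5.1 with $T=\kappa+2$. As $\mu>0$, we obtain

$$x=s^{\kappa-1}\big(\varepsilon^\mu\beta_1(\varepsilon)-s\,\beta_2(s,\varepsilon)\big), \tag{5.2}$$

where $\beta_1$ and $\beta_2$ are analytic and positive at the origin.

Hence $F(\kappa,\infty)=F(\infty,\infty)=\{f'\}$. A scheme cut at $\bar m<\mu$ finds no difference between the two policies before stage $(\kappa,0)$, and at that stage it removes $f'$. By lemma 4.1 this proves (ii) with $n=\kappa$.

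(iii) Near the origin, $\beta_1/\beta_2$ is positive and smaller than some constant $C$. By (5.2), $x(s,\varepsilon)<0$ there whenever $s\ge C\varepsilon^\mu$. □

To illustrate the results, let the incomes of the ε-time actions be constant, so that $W=\mathbb R$. Substitute $z=1-s\eta$ in (2.1). For $r=1$ the module $L$ has the basis $1,\eta,s\eta^2$, and for $r\ge2$ it has the basis $1,\eta,\dots,\eta^r,s^2\eta^{r+1}$. The time orders in each basis are distinct, so Λ can be read off.

| rank | stages $(l,m)$ in Λ |
|---|---|
| $r=1$ | $m=0,1$ with $l\ge-1$; and $m=2$ with $l\ge0$ |
| $r\ge2$ | $0\le m\le r$ with $l\ge-1$; and $m=r+1$ with $l\ge1$ |

The example of section 1 is regular with $r=1$. The stages to be performed are therefore

$$(-1,0)\to(-1,1)\to(0,0)\to(0,1)\to(0,2)\to(1,0)\to(1,1)\to(1,2)\to\cdots$$

By (1.1), the two policies tie at the first four stages. At stage $(0,2)$ policy 1 leads by $\tfrac12$ in every state, and policy 2 is removed. By theorem 4.2, the same list of stages serves every regular problem in which the ε-time actions have constant incomes and a common transition vector, as far as the moments of assumption 2.2 exist.

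## 6. REFERENCES

[1] ALLAMIGEON, X., GAUBERT, S., GRAND-CLÉMENT, J. and KATZ, R., *Sharper bounds on the thresholds for sensitive and Blackwell optimality*, arXiv:2610.10295 (2026).

[2] ALTMAN, E., AVRACHENKOV, K. and FILAR, J., *Asymptotic linear programming and policy improvement for singularly perturbed Markov decision processes*, Math. Methods Oper. Res. 49, p. 97-109 (1999).

[3] BLACKWELL, D., *Discrete dynamic programming*, Ann. Math. Statist. 33, p. 719-726 (1962).

[4] DEKKER, R. and HORDIJK, A., *Denumerable semi-Markov decision chains with small interest rates*, Ann. Oper. Res. 28, p. 185-212 (1991).

[5] DENARDO, E.V., *Markov renewal programs with small interest rates*, Ann. Math. Statist. 42, p. 477-496 (1971).

[6] GRAND-CLÉMENT, J. and PETRIK, M., *Reducing Blackwell and average optimality to discounted MDPs via the Blackwell discount factor*, arXiv:2302.00036 (2023).

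[7] HORDIJK, A., DEKKER, R. and KALLENBERG, L.C.M., *Sensitivity-analysis in discounted Markovian decision problems*, OR Spektrum 7, p. 143-151 (1985).

[8] HUANG, Y. and VEINOTT, A.F., *Markov branching decision chains with interest-rate-dependent rewards*, Probab. Engrg. Inform. Sci. 9, p. 99-121 (1995).

[9] JEROSLOW, R.G., *Asymptotic linear programming*, Oper. Res. 21, p. 1128-1141 (1973).

[10] MILLER, B.L. and VEINOTT, A.F., *Discrete dynamic programming with a small interest rate*, Ann. Math. Statist. 40, p. 366-370 (1969).

[11] PÓLYA, G. and SZEGŐ, G., *Problems and theorems in analysis I*, Part Three, Problem 206.2, Springer, Berlin (1972).

[12] VEINOTT, A.F., *Discrete dynamic programming with sensitive discount optimality criteria*, Ann. Math. Statist. 40, p. 1635-1660 (1969).

[13] WEEDA, P.J., *Sensitive time and discount optimality in Markov renewal decision problems with instantaneous actions*, Report BW 59/76, Mathematical Centre, Amsterdam (1976).
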